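# Cut-Tree: Robust Motion Planning for Lipschitz Systems with ETH-Optimal Clearance Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust motion plan is an open-loop control that avoids obstacles and reaches a goal for every admissible initial state, parameter and disturbance. Sampling-based planners are known to find such a plan eventually. We ask how long any planner must take, as a function of the clearance $\delta$, for a fixed Lipschitz system with $m$ inputs on a fixed horizon. We give a deterministic planner, Cut-Tree, that runs in time $\exp(\tilde O(\delta^{-2(m+1)/(m+2)}))$, up to a factor polynomial in the size of the environment. If control and disturbance enter the dynamics through separate terms, the time drops to $\exp(\tilde O(\delta^{-2(m+1)/(m+3)}))$. Under the Exponential Time Hypothesis (ETH), both exponents are optimal for their classes of systems, for every $m\ge1$. Under the same hypothesis, polynomial dynamics already require exponents that tend to $2$ as $m$ grows.

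## 1 Introduction

A robot with an imperfect model needs plans that remain safe whatever the model error turns out to be. Wu, Lew, Solovey, Schmerling and Pavone [1] showed that such plans can be found for general Lipschitz systems. Their Robust-RRT grows a tree of reachable sets and almost surely finds a robust plan if one exists with positive clearance. That guarantee has no deadline, which leaves two questions.

- *Cost:* Without uncertainty, grid search solves a fixed-dimensional problem with clearance $\delta$ in time polynomial in $1/\delta$. What does robustness add?
- *Source:* Which features of the system and its uncertainty determine that cost?

We answer both in the worst case, for a fixed system and horizon. Define the *clearance exponent* of a class of systems as the infimum of the $\alpha$ such that each system in the class has a planner with running time $\mathrm{poly}(S)\exp(O(\delta^{-\alpha}))$, where $S$ is the input size. Under ETH, the exponents for $m$ inputs are as follows.

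| Lipschitz dynamics | Clearance exponent | $m=1$ | $m=2$ |
|---|---|---|---|
| General: $f(x,u,w)$ | $2(m+1)/(m+2)$ | $4/3$ | $3/2$ |
| Separable: $f_1(x,u)+f_2(x,w)$ | $2(m+1)/(m+3)$ | $1$ | $6/5$ |

**Contributions.**

1. **A planner.** Cut-Tree searches over polytopes of plans and turns each colliding trajectory into a short list of linear cuts. It attains both exponents unconditionally, up to logarithmic factors, in polynomial space (Theorem 1).
2. **Matching lower bounds.** Under ETH, neither exponent can be lowered (Theorems 2 and 3). Disturbances that interact with the control therefore make planning strictly harder. The hard systems are Lipschitz but not smooth.
3. **Hardness for polynomial dynamics.** Under ETH, for every even $m$, an explicit polynomial system with a known initial state and two scalar disturbances has exponent at least $2-8/(m+3)$ (Theorem 4).

**Organization.** Section 2 discusses earlier work and Section 3 defines the problem. Section 4 describes Cut-Tree and Section 5 analyzes it. Section 6 proves the lower bounds, and Section 7 discusses consequences and limitations.

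## 2 Related Work

**Robust sampling-based planning.** Trees of sets appear in [2], and [1] proves probabilistic completeness for Lipschitz systems with bounded uncertainty. Recent planners give similar guarantees under unknown disturbance distributions [3, 4]. These results do not determine the running time that the problem requires.

**Complexity of planning.** Donald et al. [5] gave a polynomial approximation scheme for kinodynamic planning of a point mass with a safety margin. Uncertainty is known to make compliant motion [6] and unobserved Markov decision processes [7] hard, but those results are not expressed in terms of clearance. Solovey [8] asks how clearance affects the complexity of planning. We know of no earlier matching bounds in $\delta$ for the problem of [1].

**Techniques.** Our mixed plans are discretized relaxed controls [9]. Generating constraints from worst-case scenarios is standard in robust convex optimization [10], and the maximum-entropy progress argument comes from totally corrective boosting [11]. The reciprocal of the separable exponent, $\frac12+\frac1{m+1}$, is familiar from the metric entropy of convex hulls [12]. Theorem 3 uses product codes [13], which were used for decoding in a stream in [14]. Theorem 4 uses the ridge-function expansions of [15, 16].

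## 3 Problem Formulation

A *system* is an equation
$$\dot x_t=f(x_t,u_t,w_t),\qquad x_0\in X_0,\quad u_t\in\mathcal U,\quad w_t\in\mathcal W,\quad t\in[0,1],$$
where $X_0\subset\mathbb R^d$, $\mathcal U\subset\mathbb R^m$ and $\mathcal W$ are compact rational boxes. Controls and disturbances are measurable. An unknown constant parameter is a state coordinate with zero derivative. A prescribed tracking controller can be included in $f$, and any fixed horizon can be rescaled to $1$. The system is *separable* if $f(x,u,w)=f_1(x,u)+f_2(x,w)$.

The system is fixed, and all implicit constants may depend on it. The input consists of a rational $\delta\in(0,1/2)$, an obstacle set $\mathcal C$, and the complement $\mathcal B$ of the goal region. Both sets are finite unions of closed rational polyhedra. The input has bit length $S$.

A control $u$ is *feasible* if all its trajectories avoid $\mathcal C$ and end outside $\mathcal B$. Its *clearance* is
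$$\mathrm{cl}(u)=\inf_{x_0,w}\ \min\Big\{1,\ \min_{t}\mathrm{dist}(x_t,\mathcal C),\ \mathrm{dist}(x_1,\mathcal B)\Big\}.$$

*Robust Planning Problem.* Return a feasible piecewise-constant control, or correctly report that no control has clearance at least $\delta$.

An algorithm that does this on every input is a *planner* for the system.

**Rate-limited disturbances.** If $\|\dot w\|_\infty$ has a known bound, we may append $w$ to the state, clip it to $\mathcal W$ inside $f$, and treat $\dot w$ as the disturbance. The resulting system is separable, whatever $f$ is.

## 4 Cut-Tree

**Mixed plans.** Let $h=1/L$, where $L$ is the least power of two with $h\le c_0\delta^2$ and $c_0$ is a small constant. Let $\mathcal U_h$ and $\mathcal W_h$ be grids of covering radius at most $h$ and of size polynomial in $1/h$. Let $\hat f$ be a rational approximation of $f$ within $h$, with $O(\log L)$ bits. If $f$ is separable, approximate its two terms separately, so that $\hat f=\hat f_1+\hat f_2$.

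A *mixed plan* is an array $\mu(j,u)\ge0$, indexed by $0\le j<L$ and $u\in\mathcal U_h$, with $\sum_u\mu(j,u)=h$ for each $j$. We *execute* it by applying each $u$ for time $\mu(j,u)$ during step $j$. Conversely, a control *induces* the mixed plan that records how long, in each step, its value rounds to each grid point.

The possible displacements from $y$ in step $j$ form the polytope
$$A_j(\mu,y)=\sum_u\mu(j,u)\,\mathrm{conv}\{\hat f(y,u,w):w\in\mathcal W_h\}.$$
A *$\mu$-path* is a sequence $y_0,\dots,y_L\in h^2\mathbb Z^d$ with $\mathrm{dist}(y_0,X_0)\le h$ and
$$\|y_{j+1}-y_j-a_j\|_\infty\le h^2\quad\text{for some }a_j\in A_j(\mu,y_j).\tag{1}$$
Define $\mathrm{cl}(\mu)$ like $\mathrm{cl}(u)$, with paths in place of trajectories.

**Blocks.** Let $k$ be a power of two within a factor $2$ of $\delta^{-2/(m+2)}$, or of $\delta^{-2/(m+3)}$ in the separable case, with $k\ge2$. A *slab* is a dyadic time interval of length $1/k$.

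For each dyadic interval $I$ of length $s\in[k^{-2},k^{-1}]$, partition $\mathcal U_h$ into $O(r_s^{-m})$ cells of diameter at most $r_s$, where
$$r_s=1/k\ \text{ if } s=1/k,\qquad r_s=1/(k\sqrt s)\ \text{ otherwise.}$$
A *block* consists of the pairs $(j,u)$ with step $j$ in $I$ and $u$ in one cell. Slabs contribute $O(k^{m+1})$ blocks. Each shorter length contributes $O(k^ms^{m/2-1})=O(k^{m+1})$. In total there are $O(k^{m+1}\log k)$ blocks.

**Tests.** A path $y$ determines a polynomially long list of arrays $G(j,u)$, called its *tests*. In the separable case they are
$$G(j,u)=\mathbf 1[j<\ell]\,\langle e,\hat f_1(y_j,u)\rangle,\tag{2}$$
where $1\le\ell\le L$ and $e$ is a signed coordinate vector.

In the general case, put $H(y,\varphi,u)=\max_{w\in\mathcal W_h}\langle\varphi,\hat f(y,u,w)\rangle$. For each slab, with steps $j_0\le j<j_1$, the tests are
$$G(j,u)=k\,\mathbf 1[j_0\le j<j_1]\,H(y_{j_0},\varphi,u),\tag{3}$$
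$$G(j,u)=\mathbf 1[i\le j<j_1]\,\frac{H(y_i,\varphi,u)-H(y_{i-1},\varphi',u)}{h+\|\varphi-\varphi'\|_\infty}.\tag{4}$$
Here $j_0<i<j_1$, and $\varphi,\varphi'$ range over the points of $h\mathbb Z^d$ of norm at most $2$.

**Search.** Write $\mathrm{Ent}(\mu)=-\sum\mu(j,u)\log\mu(j,u)$. The constant $c_1$ and the tolerance $\xi$ are fixed in Section 5.

> **Algorithm 1: Cut-Tree**
>
> For every assignment of a multiple of $h^2/|\mathcal U_h|$ in $[0,1]$ to each block, call `search` on the polytope of mixed plans with those block masses. If no call outputs a control, report that no control has clearance $\delta$.
>
> `search`$(P)$:
> 1. If $P$ is empty, return.
> 2. Choose $\mu\in P$ whose entropy is within $\xi$ of the maximum over $P$.
> 3. If $\mathrm{cl}(\mu)\ge\delta/2$, output the execution of $\mu$ and halt.
> 4. Find a $\mu$-path $y$ witnessing $\mathrm{cl}(\mu)<\delta/2$.
> 5. For each test $G$ of $y$, round $\langle G,\mu\rangle-c_1\delta$ up to a multiple $\beta$ of $h$, and call `search`$(P\cap\{\nu:\langle G,\nu\rangle\le\beta\})$.

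## 5 Cut-Tree Is Complete in Bounded Time

**Assumption 1 (Lipschitz, bounded, computable dynamics).** The map $f$ is bounded and $K$-Lipschitz in $(x,u,w)$. At a rational point it can be evaluated within $h$ in time polynomial in $1/h$ and the bit length of the point.

Compared with [1], we add computability and Lipschitz dependence on parameters and disturbances. These let us account for the cost of reachability analysis. Throughout, $c_0$ is small enough that the $O(h)$ errors are negligible against $c_1\delta$.

**Lemma 1 (Mixed plans can be checked).** If $u$ induces $\mu$, then $|\mathrm{cl}(u)-\mathrm{cl}(\mu)|=O(h)$. For rational $\mu$, lines 3 and 4 of `search` take time polynomial in $S$, $1/\delta$ and the bit length of $\mu$.

The proof is in Appendix A. The set of feasible plans is not convex, so one cut need not separate a failing plan from all good ones. The next lemma shows that a short list of cuts does.

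**Lemma 2 (A collision yields a list of cuts).** There is a rational constant $c_1>0$ with the following property. Suppose that $y$ witnesses $\mathrm{cl}(\mu)<\delta/2$ and that $\mathrm{cl}(\nu)\ge3\delta/4$. Then some test $G$ of $y$ satisfies $\langle G,\mu-\nu\rangle\ge c_1\delta$.

*Proof.* **Step 1: $\nu$ cannot imitate $y$.** Let $a_j$ be as in (1), and choose any $b_j\in A_j(\nu,y_j)$. Build a $\nu$-path $x$ from $x_0=y_0$ by using, at $x_j$, the convex weights that define $b_j$, and rounding to the grid. Then
$$|x_\ell-y_\ell|\le\Big|\sum_{j<\ell}(a_j-b_j)\Big|+Kh\sum_{j<\ell}|x_j-y_j|+O(h).$$
The two clearances force $|x_\ell-y_\ell|\ge\delta/4$ for some $\ell$. By Grönwall's inequality, every choice of the $b_j$ satisfies
$$\max_\ell\Big|\sum_{j<\ell}(a_j-b_j)\Big|\ge c_2\delta,\qquad c_2=e^{-K}/8.\tag{5}$$

**Step 2: separable systems.** Write $a_j=\sum_u\mu(j,u)\hat f_1(y_j,u)+hq_j$ with $q_j\in\mathrm{conv}\,\hat f_2(y_j,\mathcal W_h)$. Define $b_j$ by the same formula with $\nu$ in place of $\mu$. By (5), some test (2) has $\langle G,\mu-\nu\rangle\ge c_2\delta/\sqrt d$.

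**Step 3: general systems.** The left side of (5) is the maximum of $\sum_\ell\langle\lambda_\ell,\sum_{j<\ell}(a_j-b_j)\rangle$ over vectors with $\sum_\ell|\lambda_\ell|\le1$. By the minimax theorem, a single $\lambda$ gives at least $c_2\delta$ for all choices of the $b_j$.

Put $\varphi_j=\sum_{\ell>j}\lambda_\ell$. This sequence is bounded by $1$ and has total variation at most $1$. The support function of $A_j(\mu,y_j)$ is $\sum_u\mu(j,u)H(y_j,\cdot,u)$, and likewise for $\nu$. Hence
$$c_2\delta\le\sum_{j,u}(\mu-\nu)(j,u)\,H(y_j,\varphi_j,u).$$
Round each $\varphi_j$ to $h\mathbb Z^d$. This changes the sum by $O(h)$ and leaves the total variation $O(1)$.

Now telescope $H(y_j,\varphi_j,u)$ from the first step of each slab. This writes it as a nonnegative combination of tests. Each slab contributes one test (3), with weight $1/k$. Each later step $i$ of the slab contributes one test (4), with weight $h+\|\varphi_i-\varphi_{i-1}\|_\infty$. The weights sum to $O(1)$, so some test has $\langle G,\mu-\nu\rangle=\Omega(\delta)$. ∎

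Plans below the same root have equal block masses. Only the part of a test that the blocks do not explain can distinguish them. Define the *roughness* of $G$ by
$$V(G)=\min_{\bar G}\ h\sum_j\max_u\bar G(j,u)^2,$$
where $G-\bar G$ ranges over linear combinations of indicators of blocks.

**Lemma 3 (Tests have small roughness).** Every test has $V(G)\le V_0$, where $V_0=C/k$ in general and $V_0=Ck^{-2}\log_2 k$ in the separable case, for a constant $C$.

*Proof.* Consecutive points of a path are $O(h)$ apart, and $H$ is Lipschitz up to an error $O(h)$. So a test (4) is $O(1)$. A test (3) varies by $O(1)$ on each block formed by its slab and a cell. Both kinds vanish outside one slab, which gives $V(G)=O(1/k)$.

For a test (2), split $[0,\ell h)$ into whole slabs, at most one dyadic interval of each shorter length $s\ge k^{-2}$, and a remainder shorter than $k^{-2}$. On a block over an interval of length $s$, the test varies by $O(s+r_s+h)=O(r_s)$. Subtracting one value of the test on each of these blocks gives
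$$V(G)=O\Big(k^{-2}+\sum_{k^{-2}\le s<1/k}s\,r_s^2+k^{-2}\Big)=O(k^{-2}\log k).\qquad∎$$

Set $\xi=c_1^2\delta^2/(64V_0)$.

**Lemma 4 (Every cut removes entropy).** If $P'$ is a nonempty child of $P$, then $\max_{P'}\mathrm{Ent}\le\max_P\mathrm{Ent}-\xi$.

*Proof.* Let $\mu$ be the plan chosen at $P$, let $G$ define $P'$, and let $\nu\in P'$. Put $\Delta=\sum(\mu-\nu)^2/(\mu+\nu)$, omitting entries where both plans vanish. The cut gives $\langle G,\mu-\nu\rangle\ge c_1\delta/2$. Since the block masses agree, Cauchy–Schwarz gives
$$(c_1\delta/2)^2\le\langle\bar G,\mu-\nu\rangle^2\le2V_0\Delta.$$
Thus $\Delta\ge8\xi$.

Between $a$ and $b$, the function $x\log x$ has second derivative at least $1/(a+b)$. As $(\mu+\nu)/2\in P$, it follows that
$$\max_P\mathrm{Ent}\ge\tfrac12\mathrm{Ent}(\mu)+\tfrac12\mathrm{Ent}(\nu)+\Delta/8.$$
Substituting $\mathrm{Ent}(\mu)\ge\max_P\mathrm{Ent}-\xi$ proves the claim. ∎

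**Theorem 1 (Upper bounds).** Under Assumption 1, Cut-Tree is a planner, and any control it returns has clearance at least $\delta/4$. It uses space $\mathrm{poly}(S,1/\delta)$ and time
$$\mathrm{poly}(S)\exp\big(O(\delta^{-\alpha}\log^3(1/\delta))\big),$$
where $\alpha=2(m+1)/(m+2)$ in general and $\alpha=2(m+1)/(m+3)$ for separable systems.

*Proof.* **Step 1: size of the search.** Entropies of mixed plans lie in an interval of length $\log|\mathcal U_h|$. By Lemma 4, every branch has depth $O(V_0\delta^{-2}\log(1/\delta))$. Each node has polynomially many children, and each block mass has polynomially many values. The logarithm of the total number of nodes is therefore
$$O\big((k^{m+1}+V_0\delta^{-2})\log^2(1/\delta)\big).$$
Our choice of $k$ makes this $O(\delta^{-\alpha}\log^3(1/\delta))$.

Each polytope has a description of polynomial size. Line 2 becomes a linear program once $-x\log x$ is replaced by a concave piecewise-linear approximation within $\xi/(2L|\mathcal U_h|)$, which needs polynomially many pieces. With Lemma 1, each node takes polynomial time. Depth-first search takes polynomial space.

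**Step 2: correctness.** By Lemma 1, a returned control has clearance at least $\delta/2-O(h)\ge\delta/4$.

Suppose that some control has clearance at least $\delta$. Round the entries of its induced plan to multiples of $h^2/|\mathcal U_h|$, moving at most $h^2$ of mass in each step. The original and rounded plans are induced by controls that differ on a time set of measure at most $h$. By Grönwall's inequality and Lemma 1, the rounded plan $\nu$ has $\mathrm{cl}(\nu)\ge3\delta/4$.

Some root contains $\nu$. By Lemma 2, a node that contains $\nu$ either outputs a control or has a child that contains $\nu$. The search is finite, so it outputs a control. ∎

## 6 Both Exponents Are Optimal

**Assumption 2 (ETH [17]).** For some $c>0$, no algorithm decides 3SAT on $N$ variables in time $O(2^{cN})$.

The reductions make the control write a truth assignment into the shape of the reachable set. Let $X(u)$ be the reachable set at time $1$. We say that a system *stores $N$ bits with margin $\sigma$* if one can compute, in time polynomial in $N$, unions of polyhedra $Z_i^+,Z_i^-$ for $1\le i\le N$ and a list of *masks* $s\in\{\pm1\}^N$ such that:

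- **(S1)** For every control $u$ and every $i$, the set $X(u)$ meets $Z_i^+\cup Z_i^-$.
- **(S2)** For every $b\in\{\pm1\}^N$, there are a mask $s$ and a control $u$ with $\mathrm{dist}(X(u),Z_i^{-s_ib_i})\ge\sigma$ for all $i$.

**Lemma 5 (Storage implies hardness).** Suppose that a system stores $N$ bits with rational margin $\sigma\ge1/\mathrm{poly}(N)$. Take three copies with a common control and independent uncertainties. Then 3SAT on $N$ variables reduces to polynomially many planning problems for this system, each with $\delta=\sigma$, $\mathcal C=\emptyset$ and $S=\mathrm{poly}(N)$.

*Proof.* Create one problem for each mask $s$. Suppose that a clause is falsified by giving variables $i,j,l$ the values $b_i,b_j,b_l$. For that clause, add $Z_i^{s_ib_i}\times Z_j^{s_jb_j}\times Z_l^{s_lb_l}$ to $\mathcal B$.

The terminal reachable set is $X(u)^3$. If the formula is satisfiable, (S2) gives clearance $\sigma$ in one of the problems. Conversely, let $u$ be feasible in one of them. By (S1), we can choose each $b_i$ so that $X(u)$ meets $Z_i^{s_ib_i}$. This assignment falsifies no clause. ∎

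Both constructions use *labels*, which are constant coordinates with unknown initial value in $[0,1]$. Each set $Z_i^\pm$ prescribes the labels exactly. Trajectories are $e^K$-Lipschitz in their initial state. So it suffices to check (S2) on trajectories with the prescribed labels, at the price of a factor $1+e^K$ in the margin.

Put $\Lambda(v)=\max(0,1-\|v\|_\infty)$. For each scale $2^r$ that we use, we will define one component $g_r$ of the dynamics. It will be $O(1)$-Lipschitz, of size $O(2^{-r})$, and computable in time polynomial in $2^r$. The other components will not depend on $r$. An extra label $\theta_0$ then combines all scales into
$$\sum_r\Lambda\big(2^{r+2}(\theta_0-2^{-r})\big)\,g_r.$$
The terms are uniformly Lipschitz with disjoint supports, and terms smaller than the requested accuracy can be ignored. The result is one fixed system satisfying Assumption 1. We may therefore work at a single scale.

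Let $\mathcal U=[0,1]^m$ and let $k$ be a power of two. For $j\in\{0,\dots,k-1\}^m$, define
$$u_j^\pm=\big(j+(\tfrac12\pm\tfrac14)\mathbf 1\big)/k,\qquad\chi_j(u)=\Lambda(4k(u-u_j^+))-\Lambda(4k(u-u_j^-)).$$
These bumps have disjoint interiors, and all vanish at $u=0$. Below, $Q$ is a Sylvester–Hadamard matrix, so it has entries $\pm1$ and orthogonal columns.

### 6.1 Separable systems

**Theorem 2.** Assume ETH. For each $m\ge1$ there are $c>0$ and a system with $m$ inputs and no disturbance, satisfying Assumption 1, that has no planner with running time $\mathrm{poly}(S)\exp(c\,\delta^{-2(m+1)/(m+3)})$.

*Proof.* Let $Q$ have order $N=k^{m+1}$. Index its rows by $i$ and its columns by $(a,j)$, both ranging over $\{0,\dots,k-1\}^{m+1}$. Take a clock $t$, a label $\theta\in[0,1]^{m+1}$, and a scalar $x$ with $x_0=0$ and
$$\dot x=\frac1k\sum_{i,a,j}Q_{i,(a,j)}\,\Lambda(4(k\theta-i))\,\Lambda(2kt-2a-1)\,\chi_j(u).$$
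The terms have disjoint interiors of support, so the sum is $O(1)$-Lipschitz and at most $1/k$ in size. Let $Z_i^\pm=\{\theta=i/k,\ \pm x\ge0\}$. Then (S1) holds.

For the masks, take a 4-wise independent space of uniform signs of polynomial size [18]. Given $b$, choose a random mask $s$ and put $z_i=s_ib_i$ and $v=Q^\top z/\sqrt N$. Each entry of $v$ has second moment $1$ and fourth moment at most $3$. The product of the squares of two distinct entries has mean $1-2/N$. So $\sum_jv_{a,j}^2$ has mean $k^m$ and variance at most $2k^m$.

By Chebyshev's inequality and a union bound over the $k$ values of $a$, some mask makes all these sums at most $4k^m$. For that mask, $\sum_j|v_{a,j}|\le2k^m$ for every $a$.

The $a$-th time bump has integral $1/(2k)$. We can therefore apply each $u_j^{\mathrm{sign}\,v_{a,j}}$ on its own interval over which this bump integrates to $|v_{a,j}|/(4N)$, and use $u=0$ otherwise. For the label $i/k$, the final value of $x$ is
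$$\frac{(Qv)_i}{4kN}=\frac{z_i}{4k\sqrt N}.$$
Thus the system stores $k^{m+1}$ bits with margin $\Omega(k^{-(m+3)/2})$. Any formula can be padded to one of these sizes with a constant-factor increase, so Lemma 5 completes the proof. ∎

### 6.2 General systems

A disturbance that interacts with the control can read signals much weaker than $\delta$. We treat the disturbance as an adversary that reports these signals and pays a small cost for each false report. An error-correcting code ensures that changing one stored bit takes many false reports.

**Lemma 6 (A code decodable in one pass).** For each $\gamma\in(0,1)$ there is a power of two $n_0$ with the following property. For $n=n_0^\ell$, the number $n'=(n_0/8)^\ell$ is at least $n^{1-\gamma}$, and there are maps
$$E:\{\pm1\}^{n'}\to\{\pm1\}^n,\qquad \mathrm{Dec}_z:\{\pm1\}^n\to\{\pm1\}\quad(1\le z\le n').$$
If $c$ differs from $E(b)$ in fewer than $n'$ places, then $\mathrm{Dec}_z(c)=b_z$. Each $\mathrm{Dec}_z$ is computed in one pass by an automaton with $n^{O(1)}$ states, constructible in polynomial time.

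The proof is in Appendix B.

**Theorem 3.** Assume ETH. For each $m\ge1$ and $\alpha<2(m+1)/(m+2)$, there is a system with $m$ inputs, satisfying Assumption 1, that has no planner with running time $\mathrm{poly}(S)\exp(O(\delta^{-\alpha}))$.

*Proof.* Fix a small $\gamma$ and take $n,n'$ from Lemma 6. Put $k=n^2$, let $Q$ have order $M=k^m$, and define
$$\kappa(\theta,u)=\frac1k\sum_{i,j}Q_{ij}\,\Lambda(4(k\theta-i))\,\chi_j(u),\qquad\theta\in[0,1]^m.$$
Each of the $M$ label values $i/k$ will store an $n'\times n'$ array of bits. Encoding its columns by $E$, and then the rows of the result, gives an $n\times n$ array of *symbols*. To decode entry $z=(z_1,z_2)$, apply $\mathrm{Dec}_{z_2}$ to every row and apply $\mathrm{Dec}_{z_1}$ to the $n$ resulting *row bits*.

**Step 1: cost and rules.** The state consists of the labels, a clock, a cost, and a fixed number of *registers*. All but the labels start at zero. The velocity of each register coordinate is its own disturbance in $[-1,1]$. Only the cost rate depends on $n$. Distances between register values are in the sup norm.

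A *rule of scale $\tau$* consists of a time interval $J$ and an $O(1)$-Lipschitz penalty $\pi$ with $0\le\pi\le O(\tau)$. It adds $\Lambda(\mathrm{dist}(t,J)/\tau)\,\pi$ to the cost rate, and this product is $O(1)$-Lipschitz. Two kinds of rule recur:

- To *hold* a register $y$ is to use the penalty $\tau\|\dot y\|_\infty$.
- To *check* a condition is to use the minimum of $\tau$ and the distance to the register values that satisfy it.

Only $O(1)$ rules will be active at once, all of scale $O(1/n)$. So the cost rate has the properties needed to combine scales.

**Step 2: running an automaton.** Identify the states of an automaton with points of $[0,\tau]^q$, one of them the origin, at mutual distance at least $\rho=\tau n^{-\gamma}$. For $n^{O(1)}$ states, $q$ can be independent of $n$. Use two registers $y,y'\in\mathbb R^q$.

A *tick* lasts $12\tau$. Measuring time within it in units of $\tau$, impose these rules:

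- Hold $y$ on $[0,3]$ and $[6,12]$, and hold $y'$ on $[2,7]$.
- Check on $[2,3]$ that $(y,y')$ is a legal transition for this tick.
- Check on $[6,7]$ that $y=y'$.

Any legal transition can be made at no cost: move $y'$ to the new state during $[0,1]$, and move $y$ there during $[4,5]$.

Call a run of consecutive ticks *faithful* if these rules charge it less than $\tau\rho/100$ in total. In a faithful run, each held register moves less than $\rho/100$ while it is held. Each check is met within $\rho/100$ at some instant of its interval. Thus each tick has a legal transition $(s,s')$ such that $y$ stays within $\rho/25$ of $s'$ from time $6$ until time $3$ of the next tick, or until the run ends. The next transition must then start at $s'$. So a faithful run follows a legal sequence of states, and $y$ displays the current state during the second half of each tick.

**Step 3: two automata.** A *slow* automaton has $n$ ticks filling $[0,1]$, so its scale is $\tau_1=1/(12n)$. Its state records an index $z$, a claimed bit for the current row, and the memory of $\mathrm{Dec}_{z_1}$. The first transition chooses $z$ freely. Every transition claims a row bit and updates the memory accordingly.

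A *fast* automaton, on separate registers, makes a run of $n$ ticks during the second half of each slow tick. Its scale is $\tau_2=1/(24n^2)$. Its state records a claimed symbol and the memory of $\mathrm{Dec}_{z_2}$, which restarts with each run. The last transition of a run is legal only if the output equals the claimed row bit. The legality check includes the slow register, from which it obtains $z_2$ and that bit.

Write $\rho_1,\rho_2$ for the two spacings.

**Step 4: reading a symbol.** The second half of each fast tick is a *window* of length $12\tau_3$, where $\tau_3=\tau_2/2$. Measure time within it in units of $\tau_3$. Let $g$ be the tent of height $1$ on $[4,6]$, so that $\int g\,dt=\tau_3$. With one more scalar register $D$, impose three rules of scale $\tau_3$:

- Check on $[2,3]$ that $D=0$.
- On $[2,8]$, use the penalty $\big|\,|\kappa|\dot D-g\kappa\,\big|$.
- Check on $[7,8]$ that the fast register displays a state whose claimed symbol $\hat c$ satisfies $\hat cD\ge0$.

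The middle penalty is admissible because $|\kappa|\le1/k=O(\tau_3)$. It is the only place where control and disturbance interact.

Let $Z^\pm_{i,z}$ consist of the states with label $i/k$, cost zero, and slow register at a final state with index $z$ and output $\pm1$. We use only the all-ones mask.

**Step 5: (S1).** Fix any control, $i$ and $z$. In each window, let the adversary return $D$ to zero during $[0,1]$ and then set $\dot D=g\,\mathrm{sign}\,\kappa$, with $\mathrm{sign}\,0=1$. This keeps $|D|\le\tau_3$, so the next reset is possible. Let it claim the final sign of $D$ as the symbol, and claim the row bits that these symbols decode to. The control is open-loop, so all these values are known in advance. No rule charges anything, and the trajectory ends in $Z^+_{i,z}\cup Z^-_{i,z}$.

**Step 6: (S2).** Encode the given bits. For a window, let $c\in\{\pm1\}^M$ list the corresponding symbols of all label values. The vector $v=Q^\top c/M^{3/2}$ has $\|v\|_1\le\sqrt M\|v\|_2=1$.

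Give the control value $u_j^{\mathrm{sign}\,v_j}$ a fraction $|v_j|$ of the integral of $g$. Split the rest equally between $u_0^+$ and $u_0^-$, and use $u_0^+$ at all other times. For the label $i/k$, we then have $|\kappa|=1/k$ throughout, and
$$\int g\,k\kappa\,dt=c_i\rho_3,\qquad\rho_3=\tau_3n^{-m}\le\rho_2.$$

Consider a trajectory with this label and total cost below $\sigma=c_3n^{-m-2-2\gamma}$, where $c_3$ is a small constant. Its slow run is faithful, because $\tau_1\rho_1=\Theta(n^{-2-\gamma})$. We bound the cost of each kind of error.

*A false symbol in a faithful fast run costs at least $\tau_3\rho_3/4=\Omega(n^{-m-4})$.* Suppose that the window's rules charge less. Then $|D|<\rho_3/4$ at some instant of $[2,3]$. Also $\int|\dot D-gk\kappa|\,dt<\rho_3/4$ over $[2,8]$, since $k\tau_3\le1$. Hence $c_iD>\rho_3/2$ on $[7,8]$. A false claim then makes the last check charge at least $\tau_3\rho_3/2$, a contradiction.

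*A false row bit costs $\Omega(n^{-m-3-\gamma})$.* If its fast run is faithful, Lemma 6 forces at least $n^{1-\gamma}$ false symbols. Otherwise the run costs $\Omega(n^{-4-\gamma})$, which suffices because $m\ge1$.

*A false output costs $\Omega(n^{-m-2-2\gamma})$.* By Lemma 6, it needs at least $n^{1-\gamma}$ false row bits. Their costs come from different rules, so they add.

For small $c_3$, the output is therefore correct for the index that the slow run carries. The slow register ends at distance at least $\rho_1/2\ge\sigma$ from every final state with a false output. Trajectories of cost at least $\sigma$ are at distance at least $\sigma$ from all the sets $Z^\pm_{i,z}$. This proves (S2).

The system stores $Mn'^2\ge n^{2m+2-2\gamma}$ bits with margin $\Omega(n^{-m-2-2\gamma})$. Choose $\gamma$ so that $\alpha(m+2+2\gamma)<2m+2-2\gamma$. Padding and Lemma 5 complete the proof. ∎

### 6.3 Polynomial systems

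The systems above have detail at every scale. Exponential hardness does not depend on that feature.

Let $p$ be odd. For $|b|\le1$, let $P(b)$ be the mean of $|\varphi_1+b|$ over the unit ball of $\mathbb R^p$. The density of $\varphi_1$ is proportional to $(1-\varphi_1^2)^{(p-1)/2}$, so $P$ is a polynomial. For a control $(a,s,b)\in[0,1]\times[-1,1]^{p-1}\times[-1,1]$, put
$$\bar a=a(1+|s|^2),\qquad v=\frac{(2s,\,1-|s|^2)}{1+|s|^2}.$$
Starting from the origin, with disturbances $w,w'\in[-1,1]$, let
$$\dot x=w\,\bar a\,(v,b),\qquad\dot x'=w'\,\bar a\,(v,b),\qquad\dot r=\bar a\,P(b).\tag{6}$$
The right side is polynomial and does not depend on the state. There are $m=p+1$ inputs.

**Theorem 4.** Assume ETH. For $\alpha<2p/(p+4)=2-8/(m+3)$, system (6) has no planner with running time $\mathrm{poly}(S)\exp(O(\delta^{-\alpha}))$.

The proof is in Appendix C.

## 7 Insights and Practical Considerations

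**No search rule removes the exponential cost.** The lower bounds cover all deterministic planners. Under the randomized version of ETH, the same reductions cover planners that succeed with constant probability. This includes any variant of Robust-RRT, whatever its metric or node selection rule. By Lemma 1, checking a plan takes polynomial time, so the cost lies in the search.

**The number of inputs sets the worst-case exponent.** The dimensions of the state, parameters and disturbances enter Theorem 1 only through constants. Constant unknowns already attain the separable exponent. Additive or rate-limited disturbances do not raise it, while unrestricted disturbances that interact with the control do.

**The bounds are asymptotic.** Their constants grow exponentially with the product of the Lipschitz constant and the horizon. In Theorem 3, the state dimension grows as $\alpha$ approaches its limit. We have not implemented Cut-Tree and make no claim about typical instances.

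## 8 Conclusion

Under ETH, fixed-horizon robust planning for Lipschitz systems with $m$ inputs has clearance exponent $2(m+1)/(m+2)$, and $2(m+1)/(m+3)$ for separable systems. One algorithm attains both. For polynomial systems the exponent also tends to $2$ as $m$ grows, but its value at fixed $m$ remains open. So does the optimal joint dependence on clearance and horizon.

## Appendix A. Proof of Lemma 1: Mixed plans can be checked

Let $[\cdot]$ denote rounding to $\mathcal U_h$ or $\mathcal W_h$. As $w$ ranges over disturbances on step $j$, the integrals
$$\int_{jh}^{(j+1)h}\hat f(y,[u_t],[w_t])\,dt$$
range over exactly $A_j(\mu,y)$. Indeed, the time spent at each rounded control can be divided among the points of $\mathcal W_h$ in any proportions.

Hence every trajectory $x$ determines a path $y$, by taking these integrals and rounding to the grid. Every path likewise determines a trajectory. In both directions, $e_j=|x_{jh}-y_j|$ satisfies $e_0\le h$ and $e_{j+1}\le(1+Kh)e_j+O(h^2)$. So $e_j=O(h)$. Trajectories move $O(h)$ within a step, which proves the first claim.

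All paths stay in a fixed bounded set, which contains polynomially many grid points. Condition (1) is a linear feasibility problem. Searching the resulting layered graph finds all reachable grid points, with a path to each. The distance from a point to a polyhedron can be compared with $\delta/2$ in polynomial time by convex quadratic programming. ∎

## Appendix B. Proof of Lemma 6: A code decodable in one pass

Choose $n_0$ with $3/\log_2n_0\le\gamma$. The Gilbert–Varshamov bound gives a base code with $n_0/8$ message bits, length $n_0$, and minimum distance greater than $n_0/4$.

Let $E_0$ be the identity on one bit. To define $E_\ell$, arrange the message in $n_0/8$ rows. Encode each column by the base code, encode each of the resulting $n_0$ rows by $E_{\ell-1}$, and concatenate the rows.

To decode entry $(z_1,z_2)$, recursively decode entry $z_2$ of every row. Find the base codeword nearest to these $n_0$ bits, breaking ties in a fixed way, and output its message bit $z_1$. This procedure is defined on every word.

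A wrong output requires at least $n_0/8$ wrongly decoded rows. By induction it requires at least $(n_0/8)^\ell$ errors. The decoder reads from left to right and stores $O(n_0)$ bits per level, so it has $2^{O(n_0\ell)}=n^{O(1)}$ states. ∎

## Appendix C. Proof of Theorem 4

For $\varphi$ in the unit ball of $\mathbb R^p$, put
$$F_u(\varphi)=\int_0^1\bar a\,|\langle v,\varphi\rangle+b|\,dt.$$
Write $\overline F$ for the mean of $F$ over the ball. The terminal reachable set of (6) has the form $Z\times Z\times\{\overline{F_u}\}$, and $F_u(\varphi)=\max_{x\in Z}\langle x,(\varphi,1)\rangle$.

**Step 1: attainable functions.** Call a function *attainable* if it is a uniform limit of functions $F_u$. The vectors $\pm v$ cover the unit sphere. So every nonnegative mixture of functions $|\langle v,\varphi\rangle+b|$, with $|v|=1$, $|b|\le1$ and total mass at most $1$, is attainable.

Suppose that $|\chi|,|\chi''|\le A$ on $[-1,1]$. Comparing second derivatives and endpoint values gives
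$$\chi(t)+A(3+t^2)=\int_{-1}^1\big(A+\tfrac12\chi''(b)\big)|t-b|\,db+\alpha_+|t+1|+\alpha_-|t-1|$$
with $\alpha_\pm\in[0,2A]$. This mixture has mass at most $7A$. Also $1+t^2=\int_{-1}^1|t-b|\,db$. Completing $v$ to an orthonormal basis, we see that $\chi(\langle v,\varphi\rangle)+A(p+2+|\varphi|^2)$ is a mixture of mass at most $(2p+5)A$.

Put $F_0=(p+2+|\varphi|^2)/(2p+5)$, and let $\Psi$ be real and $2\pi$-periodic. Apply the preceding fact to each cosine in the Fourier series of $\Psi$, and use $\chi=0$ for any leftover mass. It follows that $F_0+\Psi$ is attainable whenever
$$\sum_{\omega\in\mathbb Z^p}|\hat\Psi(\omega)|(1+|\omega|^2)\le\frac1{2p+5}.\tag{7}$$

**Step 2: bumps.** Divide $[0,1/p]^p$ into $k^p$ equal cubes $O_i$. Let $\psi_i$ be the function $\prod_l(4\varphi_l(1-\varphi_l))^{p+3}$ on the unit cube, rescaled to $O_i$ and extended by zero. For an index set $I$, let $\Psi_I=\sigma\sum_{i\in I}\psi_i$, extended periodically.

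Its derivatives of order $l\le p+2$ are $O(\sigma k^l)$. By Parseval's identity,
$$\sum_\omega|\hat\Psi_I(\omega)|^2(1+|\omega|^2/k^2)^{p+2}=O(\sigma^2).$$
Moreover $\sum_\omega(1+|\omega|^2)^2(1+|\omega|^2/k^2)^{-p-2}=O(k^{p+4})$. By Cauchy–Schwarz, (7) holds for every $I$ with some rational $\sigma=\Theta(k^{-2-p/2})$.

**Step 3: the reduction.** Dinur's PCP theorem [19] reduces 3SAT to 3SAT with a constant gap, multiplying the size by a polylogarithmic factor. Combine it with the sparsification lemma [17] and the usual clause–literal graph. Under ETH, there is then a constant $\gamma>0$ such that, for every $\eta>0$, the following cases cannot be distinguished in time $\exp(O(N^{1-\eta}))$, given an $N$-vertex graph and an integer $A$:

- The graph has an independent set of size $A$.
- Every independent set has size at most $A-\gamma N$.

Take $k=\lceil N^{1/p}\rceil$ and assign a distinct cube to each vertex. The bumps have a common mean $\bar\psi=\Theta(1/N)$. Put $R=\overline{F_0}+\sigma A\bar\psi$. Choose a rational $\tau=\Theta(\sigma)$ with $4\tau\le\gamma N\sigma\bar\psi$, and a rational $r_0\in[R-2\tau,R-\tau]$.

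The functions $F_u$, $F_0$ and $\Psi_I$ are uniformly Lipschitz. Choose a rational net $\Phi$ of the ball, containing a net of each cube, so fine that every $F_u-F_0-\Psi_I$ changes by at most $\tau$ over its mesh. It has polynomial size. Let $\mathcal C=\emptyset$, and let $\mathcal B$ be the union of these polyhedra:

- **(a)** $\langle x,(\varphi,1)\rangle\ge F_0(\varphi)+\Psi_{\{1,\dots,N\}}(\varphi)+\tau$, for $\varphi\in\Phi$.
- **(b)** $\langle x,(\varphi,1)\rangle\ge F_0(\varphi)+\tau$ and $\langle x',(\varphi',1)\rangle\ge F_0(\varphi')+\tau$, for each edge $ij$, $\varphi\in\Phi\cap O_i$ and $\varphi'\in\Phi\cap O_j$.
- **(c)** $r\le r_0$.

If $I$ is independent and has size $A$, choose $u$ with $|F_u-F_0-\Psi_I|\le\tau/2$. For each polyhedron, one of its inequalities then fails by at least $\tau/2$ on the whole reachable set. The normals have length at most $\sqrt2$, so $\mathrm{cl}(u)\ge\tau/3$.

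Conversely, let $u$ be feasible. Let $I$ contain the vertices $i$ for which $F_u\ge F_0+\tau$ somewhere on $\Phi\cap O_i$. By (b), $I$ is independent. By (a) and the definition of $I$, we have $F_u\le F_0+\Psi_I+2\tau$ on the ball. By (c),
$$R-2\tau<\overline{F_u}\le\overline{F_0}+\sigma|I|\bar\psi+2\tau,$$
so $|I|>A-\gamma N$.

A planner run with $\delta=\tau/3=\Theta(N^{-(p+4)/(2p)})$ therefore distinguishes the two cases. This proves the theorem. ∎
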